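\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ot}{\otimes}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Threshold Circuits from a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random walk model, a learner watches a simple random walk on the Boolean cube and sees the
label of every vertex visited. It cannot choose its inputs. Fourier algorithms in this model search
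for a parity that correlates with the labels. This is not enough for threshold gates, because a
function can correlate with a halfspace while all its Fourier coefficients are exponentially small.

For the uniform distribution on $\cube$, we give a random walk learner with the following guarantees:
\begin{itemize}
\item For arbitrary labels, it comes within $\epsilon$ of the error of the best halfspace in time
$\poly(n,1/\epsilon)$. Earlier bounds are exponential in $1/\epsilon$, even with membership queries.
\item It learns depth-two threshold circuits with top weight $W$ and unrestricted bottom weights in
time $\poly(n,W,1/\epsilon)$. In particular, it learns intersections of $k$ halfspaces in time
$\poly(n,k,1/\epsilon)$.
\end{itemize}
Both follow from a Goldreich--Levin type theorem for arbitrary real frequencies that uses only pairs
of points on the walk. The search runs from coarse to fine. At each scale, it compresses a high order
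tensor of pair statistics and contracts it with random signs.
\end{abstract}

\section{Introduction}

We work in the random walk model of Bartlett, Fischer \& H\"offgen \cite{BFH} and Bshouty, Mossel,
O'Donnell \& Servedio \cite{BMOS}. An unknown function $f:\cube\to[-1,1]$ is fixed, with $n\ge2$. The
learner observes
\[
(X_0,f(X_0)),\ (X_1,f(X_1)),\ (X_2,f(X_2)),\ \dots,
\]
where $X_0$ is uniform and $X_{t+1}$ is obtained from $X_t$ by flipping a uniformly random
coordinate. It must output a hypothesis that can be evaluated with no further access to $f$. Errors
are measured under the uniform distribution. A \emph{halfspace} is a function $\sgn(w\cdot x-w_0)$
with arbitrary real weights, where $\sgn(0)=1$.

We study two tasks. The first assumes nothing about the labels.

\begin{definition}[Agnostic learning]
An algorithm agnostically learns a class $\mathcal C$ if, for every $f:\cube\to\{\pm1\}$, with
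probability at least $1-\delta$ it outputs $h$ with
\[
\Pr[h\ne f]\le\min_{c\in\mathcal C}\Pr[c\ne f]+\epsilon .
\]
\end{definition}

The second task is to reach error $\epsilon$ when the labels are computed by a circuit of the
following form.

\begin{definition}[Depth-two threshold circuit]
A depth-two threshold circuit of top weight $W$ is a function $\sgn(a_0+\sum_l a_lh_l)$, where the
$h_l$ are halfspaces and the $a_l$ are integers with $|a_0|+\sum_l|a_l|\le W$.
\end{definition}

An intersection of $k$ halfspaces has top weight $2k$. DNF formulas and majorities of parities of
polynomial size have polynomial top weight.

With independent examples, a fully polynomial algorithm for the first task would learn noisy parities
\cite{KKMS}. Feldman \cite{Fel08} and Gopalan, Kalai \& Klivans \cite{GKK} asked whether membership
queries help. Diakonikolas et al.\ \cite{DKKTZ} obtained time $\poly(n)2^{\poly(1/\epsilon)}$ with
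queries under Gaussian inputs, and left open whether an improper learner needs the exponential
factor. For the second task, Bshouty et al.\ \cite{BMOS} learned DNF formulas from a random walk and
asked for broader classes, naming majorities of parities.

\subsection{This work}

We solve both tasks in polynomial time, on the cube and without queries.

\begin{theorem}[Informal statement of Corollary~\ref{cor:main}]
From a single labeled random walk, halfspaces are agnostically learnable in time $\poly(n,1/\epsilon)$,
and depth-two threshold circuits of top weight $W$ are learnable in time $\poly(n,W,1/\epsilon)$.
\end{theorem}

The main step is a search over real frequencies. For $\omega,\theta\in\R^n$, define
\begin{equation}\label{eq:chi}
\chi_\omega(x)=e^{\ii\,\omega\cdot x},\qquad
d(\theta,\omega)=\sum_{j=1}^n\sin^2(\theta_j-\omega_j).
\end{equation}
Up to phase, the parities are the $\chi_\omega$ with $\omega$ on the grid $\{0,\pi/2\}^n$. Suppose
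that $f$ has correlation $\gamma$ with some $\chi_\omega$, on or off this grid. In time
$\poly(n,1/\gamma)$, we find a list containing a point $\theta$ with
$d(\theta,\omega)=O(\log(4/\gamma))$. We also find a function that has correlation $\poly(\gamma)/n$
with $f$ (Theorem~\ref{thm:search}). Every halfspace is a combination of the $\chi_\omega$ with total
coefficient mass $O(n\log n)$, so boosting gives the learning results.

The hypotheses are improper. The degree of the polynomial is an absolute constant, but our analysis
makes it enormous. Running times count real arithmetic operations, with elementary functions and
Hermitian eigendecomposition available at polynomial cost.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Access & One halfspace, agnostic & Intersection of $k$ & Depth two, top weight $W$\\
\hline
Independent & $n^{\poly(1/\epsilon)}$ \cite{KKMS} & $n^{O(\log k/\epsilon^2)}$ \cite{Kane} & --\\
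\hline
Queries & $\poly(n)2^{\poly(1/\epsilon)}$ \cite{DKKTZ}$^{\dagger}$ & $(n/\epsilon)^{O(k)}$ \cite{GKM}
 & polynomial \cite{Jac}$^{\ddagger}$\\
\hline
Walk & -- & -- & quasi-polynomial \cite{JW}$^{\ddagger}$\\
\hline
\textbf{Walk (ours)} & $\poly(n,1/\epsilon)$ & $\poly(n,k,1/\epsilon)$ & $\poly(n,W,1/\epsilon)$\\
\hline
\end{tabular}
\caption{Running times. The bounds in the first row also hold in the other models.
$^\dagger$For Gaussian inputs. $^\ddagger$Only when the bottom gates are parities.}
\label{tab}
\end{table}

\subsection{Comparison to related work}

Table~\ref{tab} lists the closest published bounds that we know of. Our results differ from them in
three ways.
\begin{enumerate}
\item[1)] Neither the accuracy nor the number of gates appears in the exponent.
\item[2)] The learner is passive, and the walk updates its coordinates in random order. Queries can
simulate a walk, so our bounds also hold with queries.
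\item[3)] The frequencies range over a continuum, and they may involve all $n$ coordinates.
\end{enumerate}

\noindent\textbf{Fourier approaches:} The algorithms of Goldreich \& Levin \cite{GL} and Kushilevitz
\& Mansour \cite{KM} find the heavy parities with queries. Jackson \cite{Jac} combined this search
with boosting to learn majorities of parities. From a random walk, the bounded sieve of \cite{BMOS}
finds heavy parities of logarithmic degree in polynomial time. Jackson \& Wimmer \cite{JW} learn
majorities of parities of any degree in quasi-polynomial time. Roch \cite{Roch} obtains polynomial
time when the coordinates are updated in a fixed cyclic order. Recently, Cornacchia, Mikulincer \&
Mossel \cite{CMM} showed that stochastic gradient descent learns juntas from a random walk.

\medskip
\noindent\textbf{Tensor approaches:} Huang \& Kakade \cite{HK} recover real frequencies from random
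measurements by a truncated SVD and a random tensor contraction, the latter going back to Jennrich
(see \cite{Har}). We also use these two operations. Their signal is a sum of separated tones with
small noise, measured at points of their choice. Here one tone may carry only a small part of the
signal, and the rest is arbitrary.

Our compression step is a version of the tensor train sweep of Oseledets \cite{Ose} and Cramer et
al.\ \cite{Cra}. Bakshi et al.\ \cite{BBK} analyzed that sweep in the agnostic setting, given copies of
a quantum state. They also keep a cover of product states small by near-orthogonality, as our pruning
step does. Their search for the closest product state takes time $n^{\poly(1/\epsilon)}$. Liu \& Li
\cite{LL} and Diakonikolas \& Kane \cite{DK} compress high order moment tensors in a similar way.

\medskip
\noindent\textbf{Other ingredients:} Our refinement step uses the Frank--Wolfe iteration \cite{FW}.
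Its analysis tracks conditional means under a change of measure, in the spirit of Eldan \cite{Eld}.
The reduction from learning to frequency search is standard distribution-specific boosting
\cite{TTV,KK,Fel10}, with calibration tests as in \cite{GHKRW}.

\subsection{Notation}

For complex functions on the cube, $\ip gh=\E[\overline{g(x)}h(x)]$ and $\|g\|^2=\ip gg$. For vectors,
$\|\cdot\|$ is the Euclidean norm. For linear maps, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is
the Frobenius norm, and $^*$ is the adjoint. If $b=b_1\ot\cdots\ot b_n$, then $b_{\le j}$ and $b_{>j}$
denote the products of the first $j$ and the remaining factors.

We identify $L^2(\cube)$ with $L^2(\{\pm1\})^{\ot n}$. On one coordinate we use the orthonormal basis
$e_0(x)=1$, $e_1(x)=\ii x$, so that $e^{\ii\phi x}=\cos\phi\,e_0+\sin\phi\,e_1$. Let $E_{ab}$ be the
operator $v\mapsto\ip{e_b}{v}e_a$. Finally, let
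\[
\mu(\phi)=(\cos\phi\sin\phi,\ \sin^2\phi)=\tfrac12(\sin2\phi,\ 1-\cos2\phi)\in\R^2 .
\]
Then $\mu(0)=0$ and $\|\mu(\phi)-\mu(\phi')\|^2=\sin^2(\phi-\phi')$. In particular, $\sqrt d$ satisfies
the triangle inequality.

\section{Warm-up}

\subsection{On the grid: revisiting the bounded sieve}

A \emph{$q$-pair} is a triple $(x,y,A)$ drawn as follows. The point $x$ is uniform. The set
$A\subseteq[n]$ contains each coordinate independently with probability $q$. The point $y$ is obtained
from $x$ by resampling the coordinates in $A$. A walk supplies independent labeled $q$-pairs for every
$q\le1/2$ (Lemma~\ref{lem:pairs}), and this is the only access to $f$ that we use.

The basic identity is
\[
\E[f(x)f(y)]=\sum_{I\subseteq[n]}(1-q)^{|I|}\widehat f(I)^2 .
\]
The bounded sieve \cite{BMOS} restricts this sum to the supersets of a small set, by conditioning on
which elements of that set lie in $A$. It then grows the set one element at a time. With $q$ constant,
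this finds the heavy parities of degree $O(\log n)$. A parity of degree $\Theta(n)$ is visible only
when $q=O(\log n/n)$. At that rate, a prescribed set of more than a constant number of coordinates is
almost never resampled together.

There is a second obstacle: halfspaces need more than parities. Take
$f(x)=\cos(\frac\pi4\sum_jx_j)$. Every Fourier coefficient of $f$ is at most $2^{-n/2}$ in absolute
value. However, $\|f\|^2=1/2$, and $f$ is a combination of the halfspaces $\sgn(\sum_jx_j-t)$ with
coefficient mass at most $n+1$. So one of these halfspaces has absolute correlation at least
$1/(2n+2)$ with $f$.

\subsection{Off the grid: a toy example}

For a $q$-pair, write $t_j=(x_j,y_j,1_{j\in A})$ for the data at coordinate $j$. The $t_j$ are
independent. For $ab\in\{01,10,11\}$, define
\begin{equation}\label{eq:psi}
\psi_{ab}(t_j)=q^{-1/2}\,1_{j\in A}\;e_a(x_j)\,\overline{e_b(y_j)} .
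\end{equation}
Given $j\in A$, the bits $x_j,y_j$ are independent and uniform. Hence $1,\psi_{01},\psi_{10},\psi_{11}$
are orthonormal. Moreover, for functions $v,v'$ of one bit,
\begin{equation}\label{eq:onesite}
\begin{aligned}
\E\big[\overline{v(x_j)}v'(y_j)\big]&=\ip{v}{(E_{00}+(1-q)E_{11})v'},\\
\E\big[\overline{v(x_j)}v'(y_j)\psi_{ab}(t_j)\big]&=\sqrt q\,\ip{v}{E_{ab}v'} .
\end{aligned}
\end{equation}

Suppose for now that the labels are a single tone $\chi_\omega$, and that we hold a guess $\theta$.
Put $g=\chi_{\omega-\theta}$. By \eqref{eq:onesite},
\[
\E\Big[\overline{g(x)}g(y)\,\big(\psi_{01}(t_j),\psi_{11}(t_j)\big)\Big]
=\sqrt q\;\mu(\omega_j-\theta_j)\prod_{l\ne j}\big(1-q\sin^2(\omega_l-\theta_l)\big).
\]
The vector $\mu(\omega_j-\theta_j)$ determines the error at coordinate $j$ modulo $\pi$. The product is
inverse polynomial as long as $q\,d(\theta,\omega)$ is logarithmic. A better guess therefore lets us
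use a larger $q$, which in turn suppresses more of the other frequencies.

For general labels, these statistics mix the contributions of many frequencies. We separate them using
products of the $\psi_{ab}$ over many coordinates. There are exponentially many such products, so we
need to compress them first.

\section{Main Results}

\subsection{The algorithm}

Let $\gamma\in(0,1]$ be the target correlation and $\delta\in(0,1)$ the failure probability. Fix the
absolute constants
\[
\lambda=10^4,\qquad q_0=\frac1{8\lambda^2},\qquad\eta=\frac1{8\lambda},\qquad
k_0=\lceil8\lambda\ln\lambda\rceil,\qquad C_0=9\lambda^2k_0,
\]
and the parameters
\[
L=\ln(4/\gamma)>1,\qquad J=\lceil\log_2n\rceil,\qquad
\tau=n^{-2}\exp\big(-2(q_0^{-2}+2)L\big).
\]

Given a guess $\theta$ and a rate $q$, put $g=\overline{\chi_\theta}f$, $\kappa=\sqrt{1-q}$ and
$r=\sqrt{q/2}$. Define three operators on one coordinate:
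\begin{equation}\label{eq:K}
K_0=E_{00}+\kappa E_{11},\qquad K_1=rE_{01},\qquad K_2=rE_{11}.
\end{equation}
For $a\in(\C^3)^{\ot j}$, let $K(a)=\sum_{\alpha\in\{0,1,2\}^j}a_\alpha K_{\alpha_1}\ot\cdots\ot
K_{\alpha_j}$. Define the linear maps
\begin{equation}\label{eq:S}
S_j:(\C^3)^{\ot j}\to L^2(\cube),\qquad S_ja=\big(K(a)\ot K_0^{\ot(n-j)}\big)g .
\end{equation}
Since $\sum_{\alpha=0}^2K_\alpha^*K_\alpha=I$ and $\|K_0\|=1$, we have $\|S_j\|_F\le\|g\|\le1$. The
\emph{score} of $\theta$ at rate $q$ is $\sigma_q(\theta)=\E[\overline{g(x)}g(y)]$, taken over a
$q$-pair. It is a nonnegative real number by \eqref{eq:onesite}.

\medskip
\noindent\textbf{Algorithm 1: Search.} Start with $\Theta=\{0\}$. For
$q=q_0/2^J,\,q_0/2^{J-1},\dots,q_0/2$, perform Steps 1--3. Then perform Step 4.
\begin{enumerate}
\item \textbf{(Compress)} For each $\theta\in\Theta$, run Compress$(\theta,q)$ to obtain a map $T$.
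\item \textbf{(Refine)} For each $\theta\in\Theta$, run Refine$(\theta,q,T)$ independently
$\lceil e^{C_0L}\ln(2J/\delta)\rceil$ times. Collect all the outputs in $\Theta'$.
\item \textbf{(Prune)} Estimate $\sigma_{64q}$ on $\Theta'$ to within $e^{-4L}$, and discard the points
whose estimate is below $3e^{-4L}$. Replace $\Theta$ by a maximal subset of the remaining points in
which any two satisfy $d>L/(4q)$.
\item \textbf{(Read off hypotheses)} For each $\theta\in\Theta$, run Compress$(\theta,q_0)$. For each
vector $a$ in the resulting orthonormal basis of $V_n$, output the function
$\chi_\theta\cdot K(a)^*\mathbf 1$, where $\mathbf 1$ is the constant function. Also output $\Theta$.
\end{enumerate}

\noindent\textbf{Algorithm 2: Compress$(\theta,q)$.} Start with $V_0=\C$. For $j=1,\dots,n$:
\begin{enumerate}
\item Let $U_j=V_{j-1}\ot\C^3$, and let $G_j$ be the matrix of the form $\ip{S_ja}{S_ja'}$ in an
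orthonormal basis of $U_j$. From $q$-pairs, compute a Hermitian estimate $\widehat G_j$ with
$\|\widehat G_j-G_j\|\le\tau$.
\item Let $V_j\subseteq U_j$ be the span of the eigenvectors of $\widehat G_j$ with eigenvalue at least
$2\tau$. Let $P_j$ be the orthogonal projection of $(\C^3)^{\ot j}$ onto $V_j$.
\end{enumerate}
Return $V_n$ and the map $T=(\frac12\widehat G_n|_{V_n})^{1/2}P_n$.

\medskip
\noindent\textbf{Algorithm 3: Contract$(T)$.} Start with $T_0=T$. For $j=1,\dots,n$:
\begin{enumerate}
\item View $T_{j-1}$ as a linear map on $(\C^3)^{\ot(n-j+1)}$. Let $Y_0,Y_1,Y_2$ be its slices, obtained
by fixing the first factor to each standard basis vector. With Frobenius inner products, record
\[
z_j=\big(\mathrm{Re}\ip{Y_0}{Y_1},\ \mathrm{Re}\ip{Y_0}{Y_2}\big)\big/\|T_{j-1}\|_F^2 ,
\]
or $z_j=0$ if $T_{j-1}=0$.
\item Draw $\zeta_j$ uniformly from $\{\pm\frac12\}^2$, and set $T_j=Y_0+\zeta_{j1}Y_1+\zeta_{j2}Y_2$.
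\end{enumerate}
Return $z=(z_1,\dots,z_n)\in\R^{2n}$.

\medskip
\noindent\textbf{Algorithm 4: Refine$(\theta,q,T)$.} Start with $w=0\in(\R^2)^n$.
\begin{enumerate}
\item Repeat $k_0$ times: draw a fresh $z=\text{Contract}(T)$, replace $w$ by $(1-\eta)w+\eta z$, and
clip each entry of $w$ to $[-r,r]$.
\item For each $j$, choose $\phi_j'$ to minimize $\|r\mu(\phi_j')-w_j\|$. Return $\theta+\phi'$.
\end{enumerate}

\begin{remark}[Implementation]\label{rem:impl}
No vector of length $3^n$ is stored. We keep the matrix $Q_j$ whose columns give an orthonormal basis
of $V_j$ in the basis of $V_{j-1}\ot\C^3$. For a product vector $b$, the coordinates $v_j$ of
$P_jb_{\le j}$ satisfy $v_j=Q_j^*(v_{j-1}\ot b_j)$. This lets us evaluate the hypotheses, because
\[
(K(a)^*\mathbf 1)(x)=\Big\langle a,\ \bigotimes_j(1,\ \ii rx_j,\ 0)\Big\rangle .
\]
For Contract, set $H_n=\frac12Q_n^*\widehat G_nQ_n$, and let $H_{j-1}$ be the partial trace of
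$Q_jH_jQ_j^*$ over $\C^3$. For $a,a'\in(\C^3)^{\ot j}$, the Frobenius inner product of $T(a\ot\cdot)$
and $T(a'\ot\cdot)$ is $v^*H_jv'$, where $v,v'$ are the coordinates of $P_ja,P_ja'$. All of this takes
time polynomial in $n$ and $\max_j\dim V_j$.

Search aborts with empty output if some $\dim V_j$ exceeds $1/\tau$ or if $|\Theta|$ exceeds $e^{4L}$.
We show below that neither happens when the estimates are accurate.
\end{remark}

\subsection{Guarantees}

\begin{theorem}[Frequency search]\label{thm:search}
There is an absolute constant $C\ge1$ with the following property. Given a random walk labeled by
$f:\cube\to[-1,1]$, Algorithm 1 runs in time $\poly(n,1/\gamma,\log(1/\delta))$. It outputs a set
$\Theta$ of at most $(4/\gamma)^4$ frequencies and a list of functions $h$ with $\|h\|\le1$, each
computable in polynomial time. For any fixed $\omega\in\R^n$ with $|\ip{\chi_\omega}f|\ge\gamma$, with
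probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] some $\theta\in\Theta$ satisfies $d(\theta,\omega)\le C\ln(4/\gamma)$;
\item[(b)] some $h$ in the list satisfies $|\ip hf|\ge(\gamma/4)^C/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The quantities $1/\tau$ and $e^{C_0L}$ are $\poly(n,1/\gamma)$. Every score is the mean of a variable
bounded by $1$. By Lemma~\ref{lem:estimate}, every entry of $G_j$ is the mean of an efficiently
computable variable with second moment at most $1$. Since $\dim U_j\le3/\tau$, entrywise accuracy
$\tau^2/3$ is enough. Medians of means on fresh pairs therefore make all the estimates accurate in
polynomial time, except with probability $\delta/2$. With Remark~\ref{rem:impl}, this gives the running
time. Lemmas~\ref{lem:compress} and \ref{lem:prune} show that the algorithm does not abort when the
estimates are accurate.

We claim that at the start of the round with rate $q$,
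\begin{equation}\label{eq:invariant}
d(\theta,\omega)\le L/q\quad\text{for some }\theta\in\Theta .
\end{equation}
This holds in the first round, where $L/q\ge n$. Suppose it holds at rate $q$. By
Lemma~\ref{lem:refine}, each run of Refine from this $\theta$ returns a point $\theta'$ with
$d(\theta',\omega)\le L/(64q)$ with probability at least $e^{-C_0L}$. So $\Theta'$ contains such a point
except with probability $\delta/(2J)$. Lemma~\ref{lem:prune} then gives \eqref{eq:invariant} at rate
$2q$. After $J$ rounds, \eqref{eq:invariant} holds with $q=q_0$. This is (a), and
Lemma~\ref{lem:readoff} gives (b) and the norm bound.
\end{proof}

To state the learning guarantee, define the norm
\[
\|c\|_*=\inf\Big\{\sum_l|a_l|\ :\ c=\sum_la_l\chi_{\omega^{(l)}}\text{ on }\cube\Big\},
\]
where the sums are finite, $a_l\in\C$ and $\omega^{(l)}\in\R^n$.

\begin{theorem}[Learning]\label{thm:learn}
Given $B\ge1$, $\epsilon,\delta\in(0,1)$ and a random walk labeled by $f:\cube\to[-1,1]$, one can find
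$p:\cube\to[-1,1]$ in time $\poly(n,B,1/\epsilon,\log(1/\delta))$. The function $p$ can be evaluated
within the same time bound. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] If $f$ is Boolean, then $\Pr[\sgn(p)\ne f]\le\Pr[c\ne f]+\epsilon$ for every Boolean $c$ with
$\|c\|_*\le B$.
\item[(b)] If $f$ is Boolean and some real $c$ with $\|c\|_*\le B$ satisfies $fc\ge1$ everywhere, then
$\Pr[\sgn(p)\ne f]\le\epsilon$.
\item[(c)] $\|f-p\|^2\le\|f-c\|^2+\epsilon$ for every real $c$ with $\|c\|_*\le B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma=\epsilon/(4B)$ and $\beta=(\gamma/8)^C/(3n)$, so that $3\beta\le\gamma$. Start with $p=0$ and
repeat the following round. Run Algorithm 1 with target correlation $\gamma/2$ on $(f-p)/2$, whose
labels we can compute. Take as tests the real and imaginary parts of the output functions, the
functions $p$ and $\sgn(p)$, and the negatives of all these. Estimate $\ip h{f-p}$ to within $\beta$
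for each test $h$. This is efficient because $\|h\|\le1$ and $|f-p|\le2$. If some estimate is at least
$2\beta$, replace $p$ by $p+\beta h$, clipped to $[-1,1]$. Otherwise stop.

Clipping does not increase the distance to $f$. So an update lowers $\|f-p\|^2$ by at least
$2\beta^2-\beta^2$, and there are at most $\beta^{-2}$ updates. We cap the number of updates there and
split the failure probability among the rounds. The final $p$ is evaluated by replaying the updates.

If in some round $|\ip{\chi_\omega}{f-p}|>\gamma$ for some $\omega$, then Theorem~\ref{thm:search}(b)
gives a test with correlation at least $3\beta$, and we do not stop. Hence, when we stop,
\begin{equation}\label{eq:stop}
|\ip c{f-p}|\le\gamma\|c\|_*\ \text{ for all }c,\qquad
|\ip p{f-p}|\le\gamma,\qquad|\ip{\sgn(p)}{f-p}|\le\gamma .
\end{equation}
For (a), \eqref{eq:stop} gives
\[
\E[f\,\sgn(p)]\ge\E|p|-\gamma\ge\E[pc]-\gamma\ge\E[fc]-\gamma(1+B).
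\]
For (b), note that $f-p=f\,|f-p|$. Therefore
\[
\Pr[\sgn(p)\ne f]\le\E|f-p|\le\E[(f-p)c]\le\gamma B .
\]
For (c), we have $\|f-c\|^2-\|f-p\|^2\ge2\ip{p-c}{f-p}\ge-2\gamma(1+B)\ge-\epsilon$.
\end{proof}

\begin{corollary}[Threshold gates]\label{cor:main}
In the random walk model, up to a factor $\poly(\log(1/\delta))$ in the running time:
\begin{enumerate}
\item[(a)] halfspaces are agnostically learnable in time $\poly(n,1/\epsilon)$;
\item[(b)] arbitrary Boolean functions of $k$ halfspaces are agnostically learnable in time
$n^{O(k)}\poly(1/\epsilon)$;
\item[(c)] depth-two threshold circuits of top weight $W$ are learnable in time $\poly(n,W,1/\epsilon)$,
even if parities are also allowed as bottom gates.
\end{enumerate}
\end{corollary}

\begin{proof}
A halfspace has $\|h\|_*=O(n\log n)$ by Lemma~\ref{lem:halfspace}, so (a) follows from
Theorem~\ref{thm:learn}(a). The norm is submultiplicative, since
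$\chi_\omega\chi_{\omega'}=\chi_{\omega+\omega'}$. A Boolean function of $k$ halfspaces is a multilinear
polynomial in them with coefficients in $[-1,1]$. Its norm is thus at most $(1+O(n\log n))^k$, which
gives (b). For (c), apply Theorem~\ref{thm:learn}(b) to $c=2(a_0+\sum_la_lh_l)+1$. A parity has norm at
most $1$, so $\|c\|_*=O(Wn\log n)$.
\end{proof}

\subsection{Key Lemmas}

\noindent\textbf{Estimating the Gram matrices:}
The walk never resamples a set of coordinates that we prescribe. The operators \eqref{eq:K} are chosen
so that their products can still be measured, with a variance that does not grow with $n$. In terms
of \eqref{eq:psi}, define
\[
M(t_j)=\begin{pmatrix}
1&\frac r{\sqrt q}\psi_{01}&\frac{r\kappa}{\sqrt q}\psi_{11}\\[3pt]
\frac r{\sqrt q}\psi_{10}&\frac{r^2}{\sqrt q}\psi_{11}&0\\[3pt]
\frac{r\kappa}{\sqrt q}\psi_{11}&0&\frac{r^2}{\sqrt q}\psi_{11}
\end{pmatrix}.
\]

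\begin{lemma}[Estimation]\label{lem:estimate}
For $a,a'\in(\C^3)^{\ot j}$, the random variable
\[
\overline{g(x)}g(y)\;a^*\big(M(t_1)\ot\cdots\ot M(t_j)\big)a'
\]
has mean $\ip{S_ja}{S_ja'}$ and second moment at most $\|a\|^2\|a'\|^2$. For basis vectors of $U_j$, it
is computable in time $\poly(n,1/\tau)$.
\end{lemma}

\begin{proof}
Multiplying out \eqref{eq:K} gives
\begin{gather*}
K_0^*K_0=E_{00}+(1-q)E_{11},\qquad K_0^*K_1=rE_{01},\qquad K_0^*K_2=r\kappa E_{11},\\
K_1^*K_1=K_2^*K_2=r^2E_{11},\qquad K_1^*K_2=0 .
\end{gather*}
The remaining products are adjoints of these. By \eqref{eq:onesite}, for functions $v,v'$ of one bit,
\[
\E\big[\overline{v(x_l)}v'(y_l)M_{\alpha\alpha'}(t_l)\big]=\ip{K_\alpha v}{K_{\alpha'}v'} .
\]
Expand $g$ in a product basis and use the independence of the $t_l$. The coordinates $l>j$ contribute
through $M_{00}=1$. This gives the mean.

For the second moment, consider the linear map $\Gamma$ from $\C^{3\times3}$, with the Frobenius norm,
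to random variables, given by $\Gamma(c)=\sum_{\alpha,\alpha'}c_{\alpha\alpha'}M_{\alpha\alpha'}(t_l)$.
Each entry of $M$ is a multiple of one of the orthonormal variables $1,\psi_{01},\psi_{10},\psi_{11}$.
For these four variables, the squares of the multipliers sum to
\[
1,\qquad\tfrac12,\qquad\tfrac12,\qquad\frac{2r^2\kappa^2+2r^4}q=1-\frac q2 .
\]
By Cauchy--Schwarz within each of the four groups of entries, $\Gamma$ is a contraction into $L^2$. So
is $\Gamma^{\ot j}$. Apply it to $\overline a\ot a'$ and use $|g|\le1$.

Finally, let $Z_0=1$ and $Z_l=Q_l^*(Z_{l-1}\ot M(t_l))Q_l$. The required values are the entries of
$\overline{g(x)}g(y)\,(Z_{j-1}\ot M(t_j))$.
\end{proof}

From now on we assume that all estimates have the accuracy requested by the algorithm. We fix $\omega$
with $|\ip{\chi_\omega}f|\ge\gamma$. We call $(\theta,q)$ \emph{good} if $q\le q_0$ and
$d(\theta,\omega)\le L/q$. For a good $(\theta,q)$, we write
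\[
\phi=\omega-\theta,\qquad c_j=\cos\phi_j,\qquad s_j=\sin\phi_j,\qquad
\chi_j=c_je_0+s_je_1,\qquad m_j=r\mu(\phi_j).
\]
Then $\chi=\bigotimes_j\chi_j=\chi_\phi$ and $m=(m_1,\dots,m_n)\in[-r,r]^{2n}$ satisfy
\begin{equation}\label{eq:good}
|\ip\chi g|\ge\gamma=4e^{-L},\qquad q\sum_js_j^2\le L,\qquad\|m\|^2=r^2\sum_js_j^2\le L .
\end{equation}

\medskip
\noindent\textbf{Stability of the compression:}
The discarded subspaces may hold most of the Frobenius norm of $S_n$. The next lemma shows that they
hold little of the correlation with $\chi$.

\begin{lemma}[Compression]\label{lem:compress}
For any $\theta$ and $q\le q_0$, we have $\dim V_j\le1/\tau$ for all $j$, $\|T\|_F\le1$, and
$\|Ta\|^2\ge\frac13\|S_nP_na\|^2$ for all $a$.

Suppose also that $(\theta,q)$ is good. Let $b=\bigotimes_jb_j$ and $\xi=\bigotimes_j\xi_j$, where
$b_j\in\C^3$ and $\xi_j\in L^2(\{\pm1\})$ satisfy
\begin{equation}\label{eq:factor}
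K(b_j)^*\xi_j=\chi_j,\qquad\|\xi_{\le j}\|\,\|b_{\le j}\|\le e^{L/q_0^2}\qquad\text{for all }j .
\end{equation}
Then $|\ip\xi{S_nP_nb}|\ge\gamma/2$.
\end{lemma}

\begin{proof}
As quadratic forms on $V_j$, we have $\widehat G_j\succeq2\tau I$, and so
\[
\tau I\preceq\tfrac12\widehat G_j\preceq G_j\preceq\tfrac32\widehat G_j .
\]
Together with $\mathrm{tr}\,G_j\le\|S_j\|_F^2\le1$, this proves the first three claims. Similarly,
$\|S_ja\|^2\le3\tau\|a\|^2$ for every $a\in U_j$ orthogonal to $V_j$.

Let $a_j=(P_{j-1}b_{\le j-1})\ot b_j-P_jb_{\le j}$, where $P_0b_{\le0}=1$. This is the projection of
$b_{\le j}$ onto the orthogonal complement of $V_j$ in $U_j$. Hence
$\|S_ja_j\|\le\sqrt{3\tau}\,\|b_{\le j}\|$. By telescoping,
\[
b-P_nb=\sum_{j=1}^na_j\ot b_{>j}.
\]
Using $K(b_l)^*\xi_l=\chi_l$ for $l>j$, and the fact that $K_0$ is invertible and self-adjoint,
\[
\ip\xi{S_n(a_j\ot b_{>j})}
=\big\langle\xi_{\le j}\ot\chi_{>j},\,(K(a_j)\ot I)g\big\rangle
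=\Big\langle\xi_{\le j}\ot\bigotimes_{l>j}K_0^{-1}\chi_l,\ S_ja_j\Big\rangle .
\]
Now $\|K_0^{-1}\chi_l\|^2=1+\frac q{1-q}s_l^2\le e^{2qs_l^2}$, so
$\prod_{l>j}\|K_0^{-1}\chi_l\|\le e^L$ by \eqref{eq:good}. Since $\ip\xi{S_nb}=\ip\chi g$, we obtain
\[
\big|\ip\chi g-\ip\xi{S_nP_nb}\big|\le n\sqrt{3\tau}\,e^Le^{L/q_0^2}=\sqrt3\,e^{-L}\le\gamma/2 .\qedhere
\]
\end{proof}

We apply this lemma twice. The first application turns a nearby frequency into a hypothesis.

\begin{lemma}[Reading off a hypothesis]\label{lem:readoff}
Every function output in Step 4 has norm at most $1$. If $(\theta,q_0)$ is good, then one of the
functions $h$ output for $\theta$ satisfies $|\ip hf|\ge n^{-1}\exp(-(2q_0^{-2}+3)L)$.
\end{lemma}

\begin{proof}
The functions $K_\alpha^*e_0$ for $\alpha=0,1,2$ are $e_0$, $re_1$ and $0$. They are orthogonal and have
norm at most $1$, so $\|K(a)^*\mathbf 1\|\le\|a\|$. Also
$\ip{\chi_\theta\,K(a)^*\mathbf 1}f=\ip{\mathbf 1}{S_na}$.

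Take $\xi_j=e_0$ and $b_j=(c_j,s_j/r,0)$. Then $K(b_j)^*\xi_j=\chi_j$, and
\[
\|b_{\le j}\|\le\exp\Big(\sum_l\frac{s_l^2}{2r^2}\Big)\le e^{L/q_0^2}.
\]
So Lemma~\ref{lem:compress} gives $|\ip{\mathbf 1}{S_nP_nb}|\ge\gamma/2$. Expand $P_nb$ in the basis of
$V_n$, which has at most $1/\tau$ vectors. By Cauchy--Schwarz, one basis vector $a$ has
$|\ip{\mathbf 1}{S_na}|\ge\gamma\sqrt\tau/(2\|b\|)$. This is at least the stated bound.
\end{proof}

The second application shows that the unknown error vector $m$ forces $T$ to grow exponentially. For
$u=(u_1,\dots,u_n)\in(\R^2)^n$, write
\[
b(u)=\bigotimes_j(1,u_{j1},u_{j2}).
\]

\begin{lemma}[Growth]\label{lem:growth}
If $(\theta,q)$ is good, then every $u\in[-\frac12,\frac12]^{2n}$ with $\|u\|\le\lambda\sqrt L$ satisfies
\[
\|Tb(u)\|^2\ge\exp\big(2\,u\cdot m-9L\big).
\]
\end{lemma}

\begin{proof}
Fix $j$, and abbreviate $c=c_j$, $s=s_j$, $v=ru_{j1}$ and $v'=ru_{j2}$. Note that $q,|v|,|v'|\le1/10$.
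For $b_j=(1,u_{j1},u_{j2})$, the matrix of $K(b_j)$ in the basis $e_0,e_1$ and the solution of
$K(b_j)^*\xi_j=\chi_j$ are
\[
K(b_j)=\begin{pmatrix}1&v\\0&\kappa+v'\end{pmatrix},\qquad
\xi_j=c\,e_0+\frac{s-cv}{\kappa+v'}\,e_1 .
\]
Put $t=\kappa-1+v'$ and $D=(1+t)^{-2}$. Since $0\le1-\kappa\le q$, we have $|t|\le q+|v'|\le1/5$. On
this range,
\[
0\le D-1+2t=\frac{t^2(3+2t)}{(1+t)^2}\le5t^2 .
\]
It follows that $D\le1-2v'+3q+10v'^2$, that $|D-1|\le3(q+|v'|)$, and that $D\le2$. Therefore
\begin{align*}
\|\xi_j\|^2&=c^2+s^2D-2csv-2csv(D-1)+c^2v^2D\\
&\le1-2(csv+s^2v')+3qs^2+10v'^2+6|sv|(q+|v'|)+2v^2\\
&\le1-2(csv+s^2v')+6qs^2+13(v^2+v'^2)\\
&\le\exp\big(-2\,u_j\cdot m_j+6qs_j^2+7q\|u_j\|^2\big).
\end{align*}
The third line uses $6q|sv|\le3qs^2+3qv^2$ and $6|vv'|\le3v^2+3v'^2$.

We have $6q\sum_js_j^2\le6L$ and $7q\|u\|^2\le7q_0\lambda^2L\le L$. Multiplying over coordinates gives
\[
\|\xi\|^2\le e^{-2u\cdot m+7L},\qquad
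\|\xi_{\le j}\|^2\le e^{(2\lambda+7)L},\qquad
\|b_{\le j}\|^2\le e^{\|u\|^2}\le e^{\lambda^2L}.
\]
Since $q_0^{-2}=64\lambda^4$, condition \eqref{eq:factor} holds. By Lemma~\ref{lem:compress},
\[
\|Tb(u)\|^2\ge\frac13\|S_nP_nb(u)\|^2\ge\frac{\gamma^2}{12\|\xi\|^2}\ge e^{2u\cdot m-9L}.\qedhere
\]
\end{proof}

The loss $9L$ does not grow with $\lambda$, while $u$ may be as long as $\lambda\sqrt L$. This is what
allows one round to reduce the distance by a large constant factor.

\medskip
\noindent\textbf{Random contraction:}
Suppose that $T$ grows in a direction $u$. The next lemma shows that Contract has a fair chance of
returning a vector with a large component along $u$. The algorithm does not know $u$, which enters
only through a change of measure in the proof.

\begin{lemma}[Main technical lemma]\label{lem:contract}
Let $T$ be any linear map from $(\C^3)^{\ot n}$ to a finite dimensional Hilbert space, with
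$\|T\|_F\le1$. Fix $u\in[-\frac12,\frac12]^{2n}$ with $\rho=\|Tb(u)\|^2>0$. With probability at least
$\frac14\rho^2e^{-8\|u\|^2}$, the vector $z=\mathrm{Contract}(T)$ satisfies
\[
2\,u\cdot z-\tfrac12\|z\|^2\ge\ln(\rho/2).
\]
\end{lemma}

\begin{proof}
Consider step $j$ with $T_{j-1}\ne0$, and let $\nu=(\|Y_1\|_F^2+\|Y_2\|_F^2)/\|T_{j-1}\|_F^2$. By
Cauchy--Schwarz, $\|z_j\|^2\le\nu$. Since $\|\zeta_j\|^2=1/2$, we also have
$\|\zeta_{j1}Y_1+\zeta_{j2}Y_2\|_F^2\le\frac\nu2\|T_{j-1}\|_F^2$. Expanding the square gives
\begin{equation}\label{eq:step}
\|T_j\|_F^2\le\|T_{j-1}\|_F^2\big(1-\nu+2\,\zeta_j\cdot z_j+\tfrac\nu2\big)
\le\|T_{j-1}\|_F^2\big(1+2\,\zeta_j\cdot z_j-\tfrac12\|z_j\|^2\big).
\end{equation}
The resulting bound also holds when $T_{j-1}=0$.

Let $\Pr_u$ be the law under which the entries of $\zeta$ are independent, with values $\pm\frac12$ and
means given by $u$. The algorithm samples from $\Pr_0$. Put $F=2\,u\cdot z-\frac12\|z\|^2$. The vector
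$z_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$, so \eqref{eq:step} gives
\[
\E_u\big[\|T_j\|_F^2\mid\zeta_1,\dots,\zeta_{j-1}\big]
\le\|T_{j-1}\|_F^2\exp\big(2\,u_j\cdot z_j-\tfrac12\|z_j\|^2\big).
\]
By induction, $\E_u[\|T_n\|^2e^{-F}]\le1$. The final vector $T_n=Tb(\zeta)$ is affine in each $\zeta_j$,
so $\E_uT_n=Tb(u)$. By Cauchy--Schwarz,
\[
\rho\le\big(\E_u\|T_n\|\big)^2\le\E_u\big[\|T_n\|^2e^{-F}\big]\;\E_u\big[e^F\big]\le\E_u\big[e^F\big].
\]
Completing the square shows that $F\le2\|u\|^2$ always. Hence the event $\mathcal E=\{e^F\ge\rho/2\}$
has $\Pr_u[\mathcal E]\ge\frac\rho2e^{-2\|u\|^2}$.

The density of $\Pr_u$ with respect to $\Pr_0$ is $\prod_{j,\alpha}(1+4u_{j\alpha}\zeta_{j\alpha})$. Its
second moment under $\Pr_0$ is $\prod_{j,\alpha}(1+4u_{j\alpha}^2)\le e^{4\|u\|^2}$. One more application
of Cauchy--Schwarz gives $\Pr_0[\mathcal E]\ge\Pr_u[\mathcal E]^2e^{-4\|u\|^2}$, which is the claim.
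\end{proof}

One contraction makes progress in one direction. A constant number of them locate $m$.

\begin{lemma}[Refinement]\label{lem:refine}
If $(\theta,q)$ is good, then with probability at least $e^{-C_0L}$, Refine$(\theta,q,T)$ returns a
point $\theta'$ with $d(\theta',\omega)\le L/(64q)$.
\end{lemma}

\begin{proof}
Consider one iteration, conditioned on the earlier ones. Let $\Delta=m-w$, and assume that
$\|\Delta\|^2\le L$. This holds at the start by \eqref{eq:good}. Put $u=\lambda\Delta$. Then
$\|u\|\le\lambda\sqrt L$, and each entry of $u$ is at most $2\lambda r\le1/2$ in absolute value. By
Lemma~\ref{lem:growth},
\[
\rho=\|Tb(u)\|^2\ge e^{2u\cdot m-9L}\ge e^{-(2\lambda+9)L}.
\]
By Lemma~\ref{lem:contract}, with probability at least
$\frac14e^{-(8\lambda^2+4\lambda+18)L}\ge e^{-9\lambda^2L}$, we have
\begin{equation}\label{eq:success}
2\lambda\,\Delta\cdot(z-m)\ge\tfrac12\|z\|^2-10L .
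\end{equation}
Let $w^+$ be the next iterate. Since $m\in[-r,r]^{2n}$, clipping does not increase the distance to $m$.
So \eqref{eq:success} implies
\begin{align*}
\|w^+-m\|^2&\le(1-\eta)^2\|\Delta\|^2-2\eta(1-\eta)\,\Delta\cdot(z-m)+\eta^2\|z-m\|^2\\
&\le(1-\eta)\|\Delta\|^2+\frac{\eta(1-\eta)}\lambda\Big(10L-\frac12\|z\|^2\Big)+2\eta^2\|z\|^2+2\eta^2L\\
&\le(1-\eta)\|\Delta\|^2+\eta\cdot\frac{11L}\lambda .
\end{align*}
The last line uses $2\eta^2=\eta/(4\lambda)\le\eta(1-\eta)/(2\lambda)$. In particular,
$\|w^+-m\|^2\le L$, so the argument applies to the next iteration.

With probability at least $e^{-9\lambda^2k_0L}=e^{-C_0L}$, all $k_0$ iterations satisfy
\eqref{eq:success}. The final $w$ then has
\[
\|w-m\|^2\le e^{-\eta k_0}L+11L/\lambda\le12L/\lambda .
\]
By the choice of $\phi_j'$, we have $\|r\mu(\phi_j')-m_j\|\le2\|w_j-m_j\|$. Summing the squares gives
$r^2d(\theta+\phi',\omega)\le48L/\lambda$. Thus $d(\theta+\phi',\omega)\le96L/(\lambda q)\le L/(64q)$.
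\end{proof}

\medskip
\noindent\textbf{Size of the list:}
Refinement multiplies the number of candidates by a polynomial, and there are about $\log_2n$ rounds.
Pruning keeps these factors from accumulating.

\begin{lemma}[Pruning]\label{lem:prune}
After Step 3, $|\Theta|\le e^{4L}$. If $\Theta'$ contains a point $\theta'$ with
$d(\theta',\omega)\le L/(64q)$, then $\Theta$ contains a point $\theta$ with $d(\theta,\omega)\le L/(2q)$.
\end{lemma}

\begin{proof}
Let $q'=64q\le1/2$. Let $\Pi_t$ be the orthogonal projection onto $e^{\ii tx}$ in $L^2(\{\pm1\})$. Define
$R_t=(1-q')I+q'\Pi_t$ and $R_\theta=\bigotimes_jR_{\theta_j}$. By \eqref{eq:onesite},
$\sigma_{q'}(\theta)=\ip f{R_\theta f}$.

We first bound the size. Since $\ip{e^{\ii tx}}{e^{\ii t'x}}=\cos(t-t')$, we have
$\|\Pi_t+\Pi_{t'}\|=1+|\cos(t-t')|$. Lemma~\ref{lem:amgm} then gives
\[
\|R_t^{1/2}R_{t'}^{1/2}\|\le1-\frac{q'}2\big(1-|\cos(t-t')|\big)\le\exp\Big(-\frac{q'}4\sin^2(t-t')\Big).
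\]
For distinct $\theta,\vartheta\in\Theta$, it follows that
$\|R_\theta^{1/2}R_\vartheta^{1/2}\|\le e^{-q'd(\theta,\vartheta)/4}\le e^{-4L}$. Let $X$ be the block row
with blocks $R_\theta^{1/2}$ for $\theta\in\Theta$. Every point of $\Theta$ has score at least
$2e^{-4L}$, so
\[
2e^{-4L}|\Theta|\le\Big\|\sum_{\theta\in\Theta}R_\theta\Big\|=\|XX^*\|=\|X^*X\|\le1+e^{-4L}|\Theta| .
\]
Hence $|\Theta|\le e^{4L}$.

For the second claim, Cauchy--Schwarz gives
\[
\gamma^2\le\ip{\chi_\omega}{R_{\theta'}^{-1}\chi_\omega}\,\sigma_{q'}(\theta')
=\prod_j\Big(1+\frac{q'}{1-q'}\sin^2(\omega_j-\theta_j')\Big)\,\sigma_{q'}(\theta')
\le e^{2L}\sigma_{q'}(\theta').
\]
So $\sigma_{q'}(\theta')\ge16e^{-4L}$, and $\theta'$ is not discarded. By maximality, some
$\theta\in\Theta$ has $d(\theta,\theta')\le L/(4q)$. The triangle inequality for $\sqrt d$ gives
$d(\theta,\omega)\le(\frac12+\frac18)^2L/q\le L/(2q)$.
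\end{proof}

\section{Discussions}

\subsection{Connection with list decoding}

Theorem~\ref{thm:search}(a) can be made to hold for all heavy frequencies at once. Take a grid in
$[0,2\pi]^n$ with spacing at most $\gamma/(2n)$. Every $\gamma$-heavy frequency has a $(\gamma/2)$-heavy
grid point with $d\le1$. Run the algorithm with target correlation $\gamma/2$, and divide $\delta$ by the
number of grid points. The running time stays polynomial, because it depends only on $\log(1/\delta)$.

The radius is optimal up to a constant when $1\le\ln(1/\gamma)\le n$. Let $f=1$ and
$t^2=\ln(1/\gamma)/n$. Every $\omega\in\{\pm t\}^n$ has correlation $(\cos t)^n\ge\gamma$ with $f$. This
set contains $2^{\Omega(n)}$ points at pairwise Hamming distance at least $n/4$, and any two of them
have $d=\Omega(\ln(1/\gamma))$. A list with radius a small constant times $\ln(1/\gamma)$ must therefore
have size exponential in $n$.

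\subsection{Connection with two-layer networks}

Theorem~\ref{thm:learn}(c) gives agnostic regression against two-layer networks of any width. On the
cube,
\[
\max(0,w\cdot x-w_0)=\int_0^{\|w\|_1+|w_0|}1[w\cdot x-w_0\ge t]\,dt .
\]
By Lemma~\ref{lem:halfspace}, a ReLU network $c=\sum_la_l\max(0,w^{(l)}\cdot x-w_0^{(l)})$ thus has
\[
\|c\|_*\le O(n\log n)\sum_l|a_l|\big(\|w^{(l)}\|_1+|w_0^{(l)}|\big).
\]
So, for arbitrary labels in $[-1,1]$, a random walk learner can match the squared loss of the best such
network up to $\epsilon$. Its running time is polynomial in $n$, $1/\epsilon$ and a bound on this path
norm.

\subsection{Open problems}

Refine succeeds only when all $k_0$ of its contractions succeed, and the constants in $\tau$ are also
very large. It would be useful to have an algorithm with a small exponent, and to know whether gradient
descent on correlated pairs can achieve similar guarantees.

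Our operators rely on each coordinate taking two values. We do not know whether the results extend to
the Gibbs sampler of a product distribution on a large alphabet, with polynomial dependence on the
alphabet size. Another question is whether polynomial threshold functions of constant degree can be
agnostically learned from a random walk in time $\poly(n,1/\epsilon)$.

\appendix
\section{Auxiliary lemmas}

\begin{lemma}[Pairs from a walk \cite{BMOS}]\label{lem:pairs}
For any $q\le1/2$, a labeled $q$-pair that is independent of all earlier observations can be generated
from an expected $O(n\log n)$ steps of the walk.
\end{lemma}

\begin{proof}
Define a \emph{tick} as follows. With probability $1/2$, advance the walk and mark the flipped
coordinate. Otherwise, stay in place and mark a uniformly random coordinate. A tick thus marks a uniform
coordinate and flips it with an independent fair coin.

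Run ticks until every coordinate has been marked. This takes $O(n\log n)$ ticks in expectation. The
current vertex $x$ is then uniform and independent of the earlier observations. Next, run a Poisson
number of ticks with mean $n\ln\frac1{1-q}$. Let $y$ be the final vertex, and let $A$ be the set marked in
this second phase. Each coordinate lies in $A$ independently with probability $q$, and the coordinates in
$A$ have been resampled.
\end{proof}

Both waiting times have exponential tails. Truncating them gives a worst case polynomial bound, and the
added failure probability can be absorbed into that of the estimates.

\begin{lemma}[Spectrum of a halfspace]\label{lem:halfspace}
Every halfspace $h$ on $\cube$ has $\|h\|_*=O(n\log n)$.
\end{lemma}

\begin{proof}
By \cite{MTT}, we can write $h(x)=\sgn(w\cdot x-w_0)$ with integer weights of absolute value
$2^{O(n\log n)}$. Choose an even $N=2^{O(n\log n)}$ with $|w\cdot x-w_0|<N/2$ on the cube. Let
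$\varphi:\mathbb Z_N\to\{\pm1\}$ equal $1$ exactly on $\{0,\dots,N/2-1\}$. Its normalized Fourier
coefficients satisfy $\widehat\varphi(0)=0$ and, by summing a geometric series,
\[
|\widehat\varphi(l)|\le\frac2{N\sin(\pi l/N)}\le\frac1{\min(l,N-l)}\qquad(0<l<N).
\]
Hence $h=\sum_l\widehat\varphi(l)\,e^{-2\pi\ii lw_0/N}\chi_{2\pi lw/N}$ has coefficient mass $O(\log N)$.
\end{proof}

\begin{lemma}[Matrix AM--GM \cite{BK}]\label{lem:amgm}
For positive semidefinite $R$ and $R'$, we have $\|R^{1/2}R'^{1/2}\|\le\frac12\|R+R'\|$.
\end{lemma}

\begin{proof}
Let $X=[R^{1/2}\ \ R'^{1/2}]$ and $t=\|R+R'\|=\|X^*X\|$. Since $0\preceq X^*X\preceq tI$, the matrix
$X^*X-\frac t2I$ has norm at most $t/2$. The product $R^{1/2}R'^{1/2}$ is one of its blocks.
\end{proof}

\end{document}
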